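\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}

\begin{document}
\title{A Short Proof of the I/O Bounds for\\ Sparse Neural Network Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evaluating a large neural network means moving its data between a slow
memory and a small fast one. Gleinig, Ben-Nun, and Hoefler determined the
least possible number of these transfers (\textit{I/Os}), within a factor
of $2$, for every sparse feedforward neural network (FFNN). Their proof
follows the contents of fast memory under Belady's eviction policy. We give
a proof that needs no eviction policy. We view the network as a list of
equations, read every operand where it occurs, and write every result at
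once. This takes three memory cells, and its numbers of reads and writes are
exactly the claimed upper bounds. We also observe that one family of
networks attains all six bounds of the theorem, which replaces the three
lemmas originally used for tightness.
\end{abstract}

\section{Introduction}

A processor works only on values that sit in its fast memory, and a neural
network rarely fits there. Inference therefore involves transfers from and
to slow memory, called \textbf{I/Os}. Gleinig, Ben-Nun, and
Hoefler~\cite{GBH} asked how many of them a sparse FFNN requires. Their main
theorem bounds the reads, the writes, and their total from both sides.

The bounds are the same for every fast memory of size at least $3$. Three
cells are just enough for a single multiply-add, so the theorem cannot owe
much to good cache management. This raises the question that we answer here:
\emph{can the bounds be proved \textbf{without reasoning about a cache}?}

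\subsection{Background and related work}

\paragraph{Bounds for inference}
The closest work is~\cite{GBH}, which contains the only proof of the theorem
that we know. It groups the connections by the neuron they enter and passes
this order to a general inference algorithm. It then bounds the reads and
writes that result under Belady's MIN eviction policy~\cite{Belady}.

\paragraph{Pebble games}
The two-level model comes from the red-blue pebble game of Hong and
Kung~\cite{HK}. Treating one vertex at a time in topological order is a
standard device there. For $n$ vertices of in-degree at most $\Delta$, it
costs at most $(2\Delta+1)n$ I/Os with $\Delta+1$ fast cells; see Papp and
Wattenhofer~\cite[Sec.~3]{PW}, who credit Demaine and Liu~\cite{DL}. Papp,
Sobczyk, and Yzelman~\cite[Sec.~3]{PSY} remark that two cells suffice once
operands can be accumulated one by one. That remark concerns feasibility and
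does not count I/Os. For a single layer, the same device is the textbook
row-by-row product of a sparse matrix and a vector.

\subsection{Contributions}

We reprove Theorem~1 of~\cite{GBH} in full (Theorem~\ref{main}), together
with its tightness (Proposition~\ref{tight}). No cited result is used in
either proof.

The simplification lies in the upper bounds. We empty the fast memory after
every neuron, so the cost of a neuron no longer depends on what happened
before it. The analysis of evictions then disappears, and an exact count
takes its place.

The original proof is already elementary, and we claim no new schedule. The
neuron-by-neuron order is that of~\cite{GBH} and of the pebbling arguments
above. The lower bounds are proved as in~\cite{GBH}.

\section{Model and notations}\label{model}

We work in the model of~\cite{GBH}. An FFNN $\mathcal N$ is a directed
acyclic graph with $N$ neurons and $W\geq1$ connections.\footnote{The
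condition $W\ge1$ is implicit in~\cite{GBH}. For a single isolated neuron,
\eqref{total} would assert $2\le0$.} Its $I$ sources are the input neurons
and its $S$ sinks are the output neurons. Every non-input neuron $v$ has the
value
\begin{equation}\label{neuron}
  x_v=f\Bigl(b_v+\sum_{u\to v}w_{uv}\,x_u\Bigr),
\end{equation}
where $f$ is the activation function. There are $W+N$ \textbf{given values},
each occupying one memory cell:
\begin{itemize}
\item a triple $(u,v,w_{uv})$ for every connection $u\to v$,
\item a bias $b_v$ for every non-input neuron $v$,
\item a value $x_u$ for every input neuron $u$.
\end{itemize}

Slow memory is unbounded and starts with the given values. Fast memory has
$M$ cells and starts empty. A \textbf{read} copies one value from slow to
fast memory, and a \textbf{write} copies one value the other way. Deletions
and computations in fast memory are free. The updates
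$a\gets a+w_{uv}x_u$ and $a\gets f(a)$ are done in place.

As in~\cite{GBH}, a result cannot be produced without reading the given
values that occur in its defining expression. (The Appendix confirms that
this convention is justified for every non-constant $f$.)

\begin{Definition}
A \textbf{strategy} is a sequence of reads, writes, deletions, and
computations that writes the values of all output neurons. Among the
strategies for $\mathcal N$ with $M$ fast cells, the least number of reads
is $\textbf{rI/Os}(\mathcal N,M)$, the least number of writes is
$\textbf{wI/Os}(\mathcal N,M)$, and the least number of both together is
$\textbf{I/Os}(\mathcal N,M)$.
\end{Definition}

\subsection{Which strategy do we need?}

Only one: Algorithm~\ref{alg}, which transcribes~\eqref{neuron}. It never
tests what fast memory contains and never chooses what to remove from it.

\begin{algorithm}[ht]
\caption{Inference with three cells}\label{alg}
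\begin{algorithmic}[1]
\FOR{each non-input neuron $v$, in topological order}
  \STATE \textbf{Read} $b_v$ into a cell $a$.
  \FOR{each connection $u\to v$}
    \STATE \textbf{Read} $(u,v,w_{uv})$ and \textbf{read} $x_u$.
    \STATE Set $a\gets a+w_{uv}x_u$ and free the other two cells.
  \ENDFOR
  \STATE Set $a\gets f(a)$, \textbf{write} $a$ as $x_v$, and free $a$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Bounds for inference}

\begin{Theorem}[{\cite[Theorem~1]{GBH}}]\label{main}
For every connected FFNN $\mathcal N$ and every $M\geq3$,
\begin{gather}
  W+N+S\leq \textbf{I/Os}(\mathcal N,M)\leq 2(W+N-I),\label{total}\\
  W+N\leq \textbf{rI/Os}(\mathcal N,M)\leq 2W+N-I,\label{reads}\\
  S\leq \textbf{wI/Os}(\mathcal N,M)\leq N-I.\label{writes}
\end{gather}
A single strategy meets all three upper bounds.
\end{Theorem}

\begin{proof}
From every neuron, a directed path leads to an output neuron. Hence each
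given value occurs in the expression for some output, and every strategy
makes at least $W+N$ reads. It also writes the $S$ outputs. This gives the
three lower bounds.

Algorithm~\ref{alg} occupies at most three fast cells. When it asks for
$x_u$, the neuron $u$ is an input neuron or precedes $v$, so $x_u$ is in
slow memory. The algorithm therefore evaluates and writes~\eqref{neuron} for
every non-input neuron. These include all output neurons, since no neuron is
isolated. It makes two reads per connection, and one read and one write per
non-input neuron. That is $2W+N-I$ reads and $N-I$ writes, or $2(W+N-I)$
I/Os in all.
\end{proof}

Since $2(W+N-I)\leq2(W+N+S)$, Algorithm~\ref{alg} is within a factor of $2$
of the optimum. The next statement implies Proposition~1 of~\cite{GBH},
which says that none of the six bounds can be improved by a constant factor.

\begin{Proposition}\label{tight}
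There are arbitrarily large connected FFNNs for which all six inequalities
of Theorem~\ref{main} are equalities, for every $M\geq3$.
\end{Proposition}

\begin{proof}
Take the star in which $k$ input neurons feed one output neuron. Then
$W=I=k$, $N=k+1$, and $S=1$. Both ends of~\eqref{total} equal $2k+2$, both
ends of~\eqref{reads} equal $2k+1$, and both ends of~\eqref{writes}
equal~$1$.
\end{proof}

Stars appear in~\cite[Lemma~2]{GBH} as witnesses for two of the upper
bounds. The other four bounds are handled there by two further lemmas. These
supply more examples, but tightness does not require them.

\section{Discussion}

\subsection{What has been removed}

The proof of the upper bounds in~\cite{GBH} has four ingredients:
\begin{enumerate}
\item an order of the connections, with one interval per non-input neuron;
\item an algorithm that reads on demand and evicts by MIN, with a rule
      saying which evictions cost a write;
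\item the fact that a partial sum is never evicted during its interval;
\item the fact that a finished value is written at most once, however often
      it is evicted.
\end{enumerate}
The first survives as the two loops of Algorithm~\ref{alg}. We do not use
the second, and without it there is nothing to prove in place of the third
and fourth.

The third ingredient is true for MIN, but it does not follow from the order
of the connections. To see this, take $M=3$ and the star with inputs
$x_1,x_2,x_3$, connections $e_1,e_2,e_3$, and partial sum $a$. Run the
algorithm of~\cite{GBH} with round-robin eviction, so that the cells are
overwritten cyclically, starting from the first. At the three multiply-adds,
fast memory holds
\[
  (e_1,x_1,a),\qquad (e_2,x_2,a),\qquad (x_3,a,e_3).
\]
Reading $e_3$ displaces $a$, which must be written and read back. The run
makes $8$ reads and $2$ writes, whereas the upper bounds are $7$ and $1$. A
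proof through that algorithm thus has to use some property of the eviction
policy.

\subsection{Generality}

We used connectedness only to exclude isolated neurons. The upper bounds
also use no algebraic property of~\eqref{neuron}. They hold for any in-place
update $a\gets g(a,w_{uv},x_u)$, even if each neuron prescribes the order of
its incoming connections.

\subsection{Use in practice}

Algorithm~\ref{alg} always pays the full upper bound and gains nothing from
$M>3$. The cached computation of~\cite{GBH} can make fewer I/Os on a given
network and remains the better one to run. The other results of that paper,
such as Connection Reordering and Compact Growth, concern these
instance-specific savings and are not treated here.

\section{Conclusions}

Both sides of the I/O bounds can be read off the equations of the network.
The lower bounds count each given value and each output once. The upper
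bounds count each operand as often as it is used, and each result once. For
a star the two counts agree, which makes every bound tight.

\appendix[Why every given value has to be read]

In~\cite{GBH} it is taken as evident that inference reads all given values,
and Section~\ref{model} follows this convention. For completeness, we check
that it is forced whenever $f\colon\mathbb R\to\mathbb R$ is non-constant
and the same sequence of steps must be correct for all real weights, biases,
and inputs.

Fix one given value. It suffices to find two assignments that differ only in
this value and have different outputs, because a strategy that never reads
it behaves identically on both. Choose $p,q$ with $f(p)\neq f(q)$ and
$c:=f(p)\neq0$. All numbers not specified below are zero.

First we make the value of one neuron $v$ differ between the two
assignments.
\begin{itemize}
\item If the fixed value is an input $x_v$, use $0$ and $1$.
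\item If it is a bias $b_v$, use $p$ and $q$.
\item If it is a connection $u\to v$, use the weights $p/c$ and $q/c$.
      Arrange $x_u=c$, directly if $u$ is an input neuron and by $b_u=p$
      otherwise.
\end{itemize}

Now follow a directed path from $v$ to an output neuron. Suppose the current
neuron takes the values $s\neq t$. Choose the weight $w$ of the next
connection and the bias $b$ of the next neuron so that $b+ws=p$ and
$b+wt=q$. The next neuron then takes the values $f(p)\neq f(q)$. By
induction, the two assignments differ at the output.

\end{document}
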